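# Metastability and a Logarithmic Minimax Rate for Temporal Point Process Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of event streams are often estimated from one long record. For $p$ nodes, in-degree at most $s$ and observation time $T$, Lyu, Wang and Lin (2021) state the rate $\sqrt{s\log(p\vee T)/T}$ under regularity conditions that involve no mixing requirement. We show that no estimator has this rate uniformly under those conditions, with the covariates centered as in their proof. We then find the attainable rate for a nonnegative, nonincreasing, compactly supported kernel and a logistic-type link bounded away from zero. Suppose that $s$ exceeds a large multiple of $\log^2T$, and that $s$ and $\log p$ are at most small powers of $T$. From a fixed number $n$ of independent records, the minimax root mean squared error for a row of the transfer matrix has exact order $(\log T)^{-n}$. In particular, one record gives only $1/\log T$. The lower bound uses metastable networks with well-conditioned stationary Fisher information. A convex penalized estimator attains it.

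**Keywords:** graphical models; temporal point processes; minimax lower bounds; metastability

## 1 Introduction

Multivariate point processes are a standard model for neural spike trains, and their interaction graph is often estimated from a single recording. Neural populations can remain in one mode of activity for a long time. A stationary recording may therefore never visit the states that are most informative about the graph. We ask how much accuracy this can cost.

Most high-dimensional theory excludes such behavior by assuming subcritical feedback (Chen et al., 2017; Cai et al., 2024; Wang et al., 2025). Lyu, Wang and Lin (2021), henceforth LWL, assume instead a bounded link and a well-conditioned stationary design. Their Theorem 1 states that, with high probability, an estimator of the transfer matrix $B$ satisfies

$$
p^{-1/2}\|\hat B-B\|_F\lesssim\sqrt{\frac{s\log(p\vee T)}{T}},\qquad \|\hat B-B\|_\infty\lesssim s\sqrt{\frac{\log(p\vee T)}{T}}. \tag{1}
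$$

In this article, we show that (1) fails for every estimator if its constants are to be free of $p$, $s$ and $T$. It fails for both pairs of link and kernel that LWL use in simulations. For their sigmoid link, with $p=T$ and $s$ a large multiple of $\log^2T$, the two errors are at least $c/\log^2T$ and $c\log T$ with probability tending to one. The gap in their proof is their Theorem 5. It adapts a concentration inequality of Chen et al. (2017) but omits the subcriticality hypothesis of that inequality.

Our main result replaces (1) by a sharp rate. For logistic-type links, and in the range of $s$ and $p$ given in Theorem 3, the minimax error of a row from a fixed number $n$ of records is of order $(\log T)^{-n}$. Thus a second independent record gains a factor $\log T$, whereas squaring the length of the first gains only a constant.

Several lower bounds are related to ours. Linkerhägner et al. (2026) show that time of order $\log p$ is necessary and sufficient to recover weakly coupled linear Hawkes networks of bounded in-degree. The closest construction we know is that of Jain et al. (2021). They show that an autoregression with ReLU link can require exponentially many observations, because one coordinate stays in the flat part of the link.

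We borrow their idea of hiding a row in this way, but our result differs in three respects. First, their process mixes rapidly and has almost no stationary information about that row. Our networks have Fisher information bounded below in every direction. Second, all our intensities stay between two positive constants. Finally, we prove a matching upper bound.

Metastability of mean-field neuron models is a known phenomenon (Löcherbach and Monmarché, 2022). Here we must also prescribe the stationary probability of the rare phase and control the stationary covariance. Our upper bound uses the fresh noise in short time intervals in place of mixing, an idea found in Bresler et al. (2018) and Simchowitz et al. (2018). Mossel and Sridhar (2026) use short intervals for subcritical, nonstationary linear Hawkes processes.

Section 2 defines the model. Section 3 gives the lower bounds, and Section 4 the estimator and the minimax rate. Section 5 lists open questions. All proofs are in the Appendix.

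We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest $\ell_1$ norm of a row. For a random variable, $\|Y\|_{L^\nu}=(\mathbb E|Y|^\nu)^{1/\nu}$ and $\|Y\|_{\psi_1}=\sup_{\nu\ge2}\|Y\|_{L^\nu}/\nu$. We put $\ell=\log(pT)$ and take $T\ge3$. Positive constants $c,C$ may change between occurrences. They depend only on the link, the kernel and the constant $K$ below. In Theorem 1 and its proof they do not depend on $K$.

## 2 The Temporal Point Process Graphical Model

Let $(N_1,\dots,N_p)$ be a point process with filtration $(\mathcal F_t)$ and intensities

$$
\lambda_j(t)=h(u_j(t)),\qquad u_j(t)=\mu_j+\langle\beta_j,x(t)\rangle,\qquad x_k(t)=\int_{[t-1,t)}\kappa(t-\sigma)\,dN_k(\sigma).
$$

The vectors $\beta_j$ are the rows of $B$. The link $h$ and the kernel $\kappa$ are known.

**Assumption 1.**

1. The kernel is nonnegative and nonincreasing on $[0,1]$, vanishes elsewhere, and has integral one. We write $\kappa_0=\kappa(0)<\infty$.
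2. The link is continuously differentiable, $h'>0$, and $uh'(u)\to0$ as $|u|\to\infty$. Its limits $a=h(-\infty)$ and $b=h(\infty)$ satisfy $0<a<b<\infty$.

We say that $h$ is of *logistic type* if also $ce^{-C|u|}\le h'(u)\le Ce^{-c|u|}$. After rescaling time and $B$, Assumption 1 covers both simulation settings of LWL. Their link $1+4e^u/(1+e^u)$ is of logistic type. We put

$$
\overline g(r)=\sup_{u\ge r}h'(u),\qquad \underline g(r)=\min_{|u|\le r}h'(u).
$$

Every $(\mu,B)$ has a unique stationary law. Indeed, the process is a thinning of Poisson processes of rate $b$, and any common gap longer than one erases its memory (see Brémaud and Massoulié, 1996). We always work with this law and write $z(t)=x(t)-\mathbb Ex(t)$.

**Assumption 2.** For a constant $K\ge1$ and every $j$:

1. $|\mathbb Eu_j|\le K$.
2. The eigenvalues of $\operatorname{Cov}(x)$ lie in $[1/K,K]$.
3. For every unit vector $(\delta,\Delta)\in\mathbb R^{1+p}$, the variable $V=\delta+\langle\Delta,z\rangle$ satisfies
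$$\mathbb E\big[V^2\,\mathbb I(|u_j|\le K)\,\mathbb I(|V|\le K)\big]\ge1/K.$$

These are parts (1) and (2) of Assumption 2 of LWL, with the constants merged. Their part (3) follows from $h'>0$, and their part (4) concerns only the weights in the estimator.

We center the covariates in part 3, as LWL do in their Appendix. Without centering the condition is vacuous for large $p$. Taking $\Delta$ parallel to $\mathbb Ex$ and $\delta=-\langle\Delta,\mathbb Ex\rangle$ would give a second moment of at most $K/(1+a^2p)$.

Let $\Theta(p,s,K)$ be the set of parameters that satisfy Assumption 2 and have at most $s$ nonzero entries in each row of $B$. It increases with $s$ and $K$. Applying part 3 in the direction $(\mathbb Eu_j,\beta_j)$ gives

$$
\|\beta_j\|_2\le L:=K^{3/2},\qquad \mathbb Eu_j^2\le KL^2. \tag{2}
$$

Part 3 also bounds the Fisher information per unit time from below:

$$\mathbb E\big[V^2h'(u_j)^2/h(u_j)\big]\ge \underline g(K)^2/(bK).$$

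We observe $n$ independent stationary records on $[-1,T]$, where $1\le n\le T$. The minimax risk for a row is

$$
\mathcal R_n=\inf_{\hat B}\ \sup_{(\mu,B)\in\Theta(p,s,K)}\ \max_j\ \mathbb E\|\hat\beta_j-\beta_j\|_2^2 .
$$

## 3 Lower Bounds

### 3.1 Our Construction

The network has $q=\lfloor p/(2m+1)\rfloor$ independent blocks. Each block has three parts.

- An *assembly* consists of $m$ nodes with common input $J(X(t)-\theta)$, where $X$ is the average of their covariates. All weights inside it equal $J/m$.
- There are $m$ *sources*, which are independent Poisson processes with $\mu_k=0$ and $\beta_k=0$.
- One *reader* has input
$$
u(t)=\sqrt m\,\big(X(t)-\mathbb EX\big)+\frac{\gamma}{\sqrt m}\sum_{k\text{ source}}\omega_kz_k(t),\qquad \omega\in\{0,1\}^m. \tag{3}
$$

Leftover nodes are isolated and have $\mu_k=0$. The unknown vectors $\omega$, one for each block, specify which sources are parents of the reader.

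For a large constant $J$, the assembly has a low and a high phase. We tune $\theta$ so that the high phase has probability $\pi\le1/m$. This phase shifts the reader's input by order $\sqrt m$, so it adds only $O(\pi m)=O(1)$ to the covariance. A record that starts in it keeps the reader saturated for a time exponential in $m$.

### 3.2 Theoretical Guarantees

**Theorem 1.** *Under Assumption 1 there are positive constants $c_0,m_0,K_0$, depending only on $h$ and $\kappa$, with the following property. Let $m\ge m_0$, $p\ge2m+1$, $T\le e^{c_0m}$ and $e^{-c_0m}\le\pi\le1/m$. Put*

$$
\gamma=c_0\min\left\{1,\ \frac{\sqrt m}{\sqrt{nT}\;\overline g(c_0\sqrt m)}\right\}.
$$

*Then $J$ and $\theta$ can be chosen so that the following hold.*

1. *All the networks above belong to $\Theta(p,2m,K_0)$. If $\pi\le e^{-\alpha\sqrt m}$ for some $\alpha>0$, they also satisfy $\|\langle\Delta,z\rangle\|_{\psi_1}\le C(1+1/\alpha)\|\Delta\|_2$ for all $\Delta$.*
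2. *Draw the vectors $\omega$ independently and uniformly. For any estimator, the number of readers $j$ with*
$$\|\hat\beta_j-\beta_j\|_2\ge\gamma/6\quad\text{and}\quad\|\hat\beta_j-\beta_j\|_1\ge\gamma\sqrt m/16$$
*stochastically dominates a $\mathrm{Binomial}\big(q,(\pi/2)^n/8\big)$ variable.*

### 3.3 Examples

**Corollary 1.** *Let Assumption 1 hold, and let $K\ge K_0$, $n=1$ and $T\to\infty$. In parts 1 and 2, the conclusion holds for every sequence of estimators, with probability tending to one along some sequence of parameters in $\Theta(p,s,K)$.*

1. *If $h$ is of logistic type, $s\ge C\log^2T$ and $p/\log^4T\to\infty$, then*
$$p^{-1/2}\|\hat B-B\|_F\ge\frac{c}{\log^2T},\qquad \|\hat B-B\|_\infty\ge c\log T,\qquad \max_j\|\hat\beta_j-\beta_j\|_2\ge c.$$
2. *For any link in Assumption 1, if $C\log T\le s\le\sqrt T$ and $p/s^2\to\infty$, then*
$$\|\hat B-B\|_\infty\ge c\,s^{3/2}/\sqrt T.$$
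3. *Let $h$ be of logistic type and $C\log^2T\le s\le p$. For each $\eta>0$ there is $K_\eta$ such that $\mathcal R_1\ge cT^{-\eta}$ for large $T$, even if the class is restricted by $\|\langle\Delta,z\rangle\|_{\psi_1}\le K_\eta\|\Delta\|_2$ for all $\Delta$.*

Part 2, with $p\asymp T$ and $s\asymp T^{1/4}$, contradicts (1) for every admissible link, including the arctangent. It also contradicts Theorem 2 of LWL on the discretized estimator. Part 3 shows that uniformly sub-exponential covariates do not restore the parametric rate.

## 4 Estimation

### 4.1 Our Method

We use the convex loss of LWL with unit weights, summed over the records, and leave the intercept unpenalized. With $H'=h$, let

$$
\mathcal L_j(\mu,\beta)=\frac1T\sum_{i=1}^n\int_0^T\Big\{H\big(\mu+\langle\beta,x^i(t)\rangle\big)\,dt-\big(\mu+\langle\beta,x^i(t)\rangle\big)\,dN^i_j(t)\Big\}.
$$

Minimize $\mathcal L_j(\mu,\beta)+\lambda_T\|\beta\|_1$, where $\lambda_T=C_0n\sqrt{\ell^3/T}$. Let $\hat\beta_j$ be the projection of a minimizing $\beta$ onto the Euclidean ball of radius $L$. If there is no minimizer, set $\hat\beta_j=0$.

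### 4.2 Theoretical Guarantees

**Theorem 2.** *Under Assumption 1 there are constants $C_0,C$ such that, if $T\ge Cs^2\ell^3$, then for every parameter in $\Theta(p,s,K)$, every $j$ and every $r\ge1$,*

$$
\mathbb P\left(\|\hat\beta_j-\beta_j\|_2>\frac{Cs\lambda_T}{\underline g(r+C)}\right)\le\Big(\frac Cr\Big)^{2n}\mathbb I(r<C\sqrt s)+(pT)^{-2}.
$$

The first term accounts for the event that node $j$ is saturated in every record. The estimator does not depend on $r$. Choosing $r$ and comparing with Theorem 1 gives our main result.

**Theorem 3.** *Let Assumption 1 hold with a link of logistic type, and let $K\ge K_0$. Suppose that*

$$
T\ge C,\qquad C\log^2T\le s\le p,\qquad s^2\log^3(pT)\le T^{9/10},\qquad n\le\log T.
$$

*Then*

$$
\Big(\frac{c}{\log T}\Big)^{2n}\le\mathcal R_n\le\Big(\frac{C}{\log T}\Big)^{2n}+T^{-1/20}.
$$

*In particular, $\mathcal R_n^{1/2}\asymp(\log T)^{-n}$ for fixed $n$. If moreover $s\log p=T^{o(1)}$ and $n\sim\alpha\log T/(2\log\log T)$ with $0<\alpha\le1$, then*

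$$\mathcal R_n=T^{-\alpha+o(1)}.$$

In the last regime, about $\log T/(2\log\log T)$ independent records are therefore necessary and sufficient for error $T^{-1/2+o(1)}$.

The threshold $\log^2T$ for the in-degree has the correct order. Let $h$ be of logistic type, $n=1$, $s\le\log^2T$ and $\log p=T^{o(1)}$. Theorem 2 with $r=C\sqrt s$ and a union bound give

$$\max_j\|\hat\beta_j-\beta_j\|_2\le e^{C\sqrt s}\,T^{-1/2+o(1)}$$

with probability tending to one. This bound vanishes polynomially when $s\le c\log^2T$. Corollary 1 shows that the same error need not vanish at all when $s\ge C\log^2T$.

## 5 Conclusion and Future Work

A well-conditioned stationary design does not guarantee that one record is informative. For logistic-type links we have determined the resulting row-wise minimax rate, the order of the in-degree at which it appears, and the number of records that removes the loss. Our examples need growing in-degree and strong feedback. They do not contradict (1) for bounded $s$ or for subcritical networks.

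Two questions remain. For one record and the normalized Frobenius loss, Corollary 1 and Theorem 3 place the rate between $\log^{-2}T$ and $\log^{-1}T$, and we do not know the exponent. For links with polynomial tails, our upper and lower bounds do not match.

## A Appendix

The proofs rest on three lemmas. The first produces a rare and persistent phase. The second shows that every short interval brings fresh randomness. The third turns this into curvature along a record. Assumption 1 holds throughout, and routine deviation bounds are collected in Lemma 4 of Section A.6.

**Lemma 1.** *There are positive constants $\epsilon,J,c_2,m_0$ with the following property. For $m\ge m_0$ and $e^{-c_2m}\le\pi\le1/m$, there is $\theta\in[a+3\epsilon,b+2\epsilon]$ such that the assembly, with $f(v)=h(J(v-\theta))$, satisfies*

$$
\mathbb P\big(X(t)-\mathbb EX\ge\epsilon/2\text{ for all }t\in[-1,T]\big)\ge\pi/2\qquad(T\le e^{c_2m}), \tag{4}
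$$

$$
\|f(X)-\mathbb Ef(X)\|_{L^\nu}\le C\big(\nu/\sqrt m+\pi^{1/\nu}\big)\qquad(\nu\ge2). \tag{5}
$$

**Lemma 2.** *Let $L_0,\Lambda\ge1$ and $\|\Delta\|_2=1$. Suppose that one of the following holds:*

*(i) $\|\Delta\|_1\le\Lambda$, and every row has $\|\beta_k\|_1\le\Lambda$ and $\|\beta_k\|_2\le L_0$;*

*(ii) $B$ is block diagonal, and every block has Frobenius norm at most $L_0=\Lambda$.*

*There are constants $c_3,c,C$, depending only on $h,\kappa,L_0$, such that for $\tau=c_3/\Lambda\le1$ and all $\delta\in\mathbb R$,*

$$
\mathbb E\big[(\delta+\langle\Delta,x(t)\rangle)^2\wedge1\mid\mathcal F_{t-\tau}\big]\ge c\tau,\qquad \max_k\operatorname{Var}\big(u_k(t)\mid\mathcal F_{t-\tau}\big)\le C\tau.
$$

For the third lemma, fix a parameter in $\Theta(p,s,K)$, a node $j$, a level $r\ge1$, and $\Lambda_0=C'\sqrt s$ with a constant $C'\ge L$. Take $\tau$ from Lemma 2 with $L_0=L$ and $\Lambda=2\Lambda_0$. Put $\hat u(t)=\mathbb E[u_j(t)\mid\mathcal F_{t-\tau}]$.

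Call a record *informative* if $|u_j(t)|\vee|\hat u(t)|\le r$ on at least half of $[0,T]$. For $e=(\delta,\Delta)$, write $V_e(t)=\delta+\langle\Delta,x(t)\rangle$. The constant $C_*$ below comes from Lemma 4.

**Lemma 3.** *There are constants $A,c,C$, depending also on $C'$, such that the following holds if $T\ge Cs^2\ell^3$. Outside an event of probability $(pT)^{-4}$, an informative record with $\max_k\sup_{[0,T]}x_k\le C_*\ell$ satisfies*

$$
\frac1T\int_0^T\mathbb I(|u_j(t)|\le r+A)\,\big(V_e(t)^2\wedge1\big)\,dt\ge\frac{c}{\sqrt s}
$$

*simultaneously for all $e$ with $\|\Delta\|_2=1$ and $\|e\|_1\le\Lambda_0$.*

### A.1 Proof of Theorem 1 and Corollary 1

Take $\epsilon,J,\theta$ from Lemma 1, and choose

$$c_0\le\min\Big\{1,\ c_2,\ \frac\epsilon4,\ \frac{\epsilon}{4b},\ \sqrt{\frac{a}{4b\kappa_0}}\Big\}.$$

*Membership in the class.* Every row has at most $2m$ nonzero entries. Each block has Frobenius norm at most $\sqrt{J^2+2}$. The mean input is at most $J(b+2\epsilon)$ in absolute value on the assembly, and it is zero elsewhere.

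For a block $I$, the sources have constant intensity. Hence

$$|\langle\Delta_I,\lambda_I-\mathbb E\lambda_I\rangle|\le\|\Delta_I\|_2\big(\sqrt m\,|f(X)-\mathbb Ef(X)|+b\big).$$

Lemma 4(1) and (5) now give

$$
\|\langle\Delta_I,z_I\rangle\|_{L^\nu}\le C\big(\nu+\sqrt m\,\pi^{1/\nu}\big)\|\Delta_I\|_2. \tag{6}
$$

The same bound holds for each isolated node. Taking $\nu=2$ and using independence of the blocks, we get $\operatorname{Cov}(x)\preceq\Sigma_1\mathrm{Id}$ for a constant $\Sigma_1\ge1$. In particular, $\mathbb Eu_j^2\le C$.

If $\pi\le e^{-\alpha\sqrt m}$, then $\sqrt m\,\pi^{1/\nu}\le\nu/\alpha$. The $\psi_1$ bound then follows from (6) and Bernstein's inequality for independent centered sub-exponential variables.

Next let $V=\delta+\langle\Delta,z\rangle$ for a unit vector $(\delta,\Delta)$. We claim that $\mathbb E(V^2\wedge1)\ge c$. If $\|\Delta\|_2^2\le1/(32\Sigma_1)$, then $|\delta|\ge3/4$, and Chebyshev's inequality gives $\mathbb P(|V|\ge1/2)\ge1/2$. Otherwise, apply Lemma 2(ii) to $V/\|\Delta\|_2$. This proves the claim, and so

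$$
\mathbb E\big[V^2\,\mathbb I(|u_j|\le K_0,\ |V|\le K_0)\big]\ge c-\frac{\mathbb Eu_j^2+\mathbb EV^2}{K_0^2}\ge\frac1{K_0}
$$

for a large constant $K_0$. Taking $\delta=0$ gives the lower eigenvalue bound. Part 1 is proved.

*One block.* We use Assouad's argument conditionally on the rare phase. Reveal the paths of the assembly and the sources on $[-2,T]$ as well. Their law does not depend on $\omega$. Given these paths, the reader is an inhomogeneous Poisson process.

Let $\mathcal S$ be the event that the event in (4) occurs in all $n$ records. It is independent of $\omega$ and of the sources, and $\mathbb P(\mathcal S)\ge(\pi/2)^n$. Since $z_k\ge-b$, on $\mathcal S$ the input (3) satisfies

$$u(t)\ge\sqrt m\,(\epsilon/2-\gamma b)\ge c_0\sqrt m$$

for all $\omega$ and all $t\in[-1,T]$.

The Kullback–Leibler divergence between Poisson processes with intensities $\lambda,\lambda'\ge a$ is at most $\int(\lambda-\lambda')^2/a$. A source has $\mathbb Ez_k^2\le b\kappa_0$. So if $\omega$ and $\omega'$ differ in one coordinate, the divergence between the two laws of the data given $\mathcal S$ is at most

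$$
\frac{n(T+1)}{a}\;\overline g(c_0\sqrt m)^2\,\frac{\gamma^2}{m}\,b\kappa_0\le\frac12 .
$$

By Pinsker's inequality, any guess of this coordinate is wrong with probability at least $1/4$ given $\mathcal S$. The number of wrong coordinates thus has conditional mean at least $m/4$, and it never exceeds $m$. Hence it is at least $m/8$ with conditional probability at least $1/8$. Call this outcome a *failure*.

*All blocks.* Let $D_i$ be the data of block $i$. Let $\rho(D_i)$ be the smallest posterior probability of failure over all guesses. We have shown that $\mathbb E\rho(D_i)\ge(\pi/2)^n/8$.

Given all the data, the vectors $\omega$ of different blocks are independent. The failures of any estimator are then independent, with probabilities at least $\rho(D_i)$. Since the $D_i$ are independent, the number of failures dominates the stated binomial variable.

An estimator of $B$ gives a guess of $\omega$ by rounding each source weight to the nearer of $0$ and $\gamma/\sqrt m$. A failure forces at least $m/8$ entries to have error at least $\gamma/(2\sqrt m)$. This proves part 2. ∎

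*Proof of Corollary 1.* For part 1, take $m=\lceil C\log^2T\rceil$, with $C$ so large that $\overline g(c_0\sqrt m)\le1/T$. Take $\pi=1/m$. Then $\gamma=c_0$, and the binomial mean is of order $p/m^2\to\infty$. With probability tending to one, at least $cp/m^2$ rows fail, which gives all three bounds.

For part 2, take $m=\lfloor s/2\rfloor$ and $\pi=1/m$. Since $\overline g(r)\le C/r$, we have $\gamma\ge cm/\sqrt T$. Some row fails with probability tending to one. In both parts, a probability under the prior is at most its maximum over the parameters.

For part 3, take $m$ as in part 1 and $\pi=T^{-\eta}$. Then $\pi\le e^{-\alpha\sqrt m}$ with $\alpha=c\eta$. The risk, averaged over the prior and the readers, is at least $(c_0/6)^2\pi/16$. ∎

### A.2 Proof of Theorems 2 and 3

*Proof of Theorem 2.* Put $\zeta=1/(32C_*)$, $C_0=C_*/\zeta$ and $C'=L\vee(8+2/\zeta)$. Work on the event where Lemma 4(3) holds and Lemma 3 holds for every record. Its probability is at least $1-(pT)^{-2}$. On it, every coordinate of the gradient of $\mathcal L_j$ at the true parameter is at most $\zeta\lambda_T$ in absolute value.

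By (2), Jensen's inequality and Markov's inequality, a record is uninformative with probability at most $4KL^2/r^2$. All $n$ records are uninformative with probability at most $(C/r)^{2n}$.

For large $r$ we can say more. Events in the last $\tau$ time units contribute at most $b$ to $\mathbb E[x_k(t)\mid\mathcal F_{t-\tau}]$. Hence

$$|u_j(t)|\vee|\hat u(t)|\le|\mu_j|+\sum_k|\beta_{jk}|\,(x_k(t)+b).$$

Here $|\mu_j|\le K+bL\sqrt s$, so on our event the right side has time average at most $C\sqrt s$. Every record is therefore informative if $r\ge2C\sqrt s$.

It remains to bound the error when at least one record is informative. We follow the cone argument of Negahban et al. (2012). Let $S$ be the support of $\beta_j$. Let $e=(\delta,\Delta)\ne0$ be a displacement from the true parameter that does not increase the penalized loss. Write $D(e)$ for the remainder in the first-order expansion of $\mathcal L_j$. Then

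$$
0\le D(e)\le\lambda_T\Big(\zeta|\delta|+\tfrac32\|\Delta_S\|_1-\tfrac12\|\Delta_{S^c}\|_1\Big), \tag{7}
$$

and so $\|\Delta\|_1\le2\zeta|\delta|+4\|\Delta_S\|_1$.

Put $g=\underline g(r+A+1)$. For $|u|\le r+A$,

$$
H(u+v)-H(u)-h(u)v\ge\tfrac g2\min(v^2,|v|). \tag{8}
$$

This follows from Taylor's theorem for $|v|\le1$ and from convexity for $|v|>1$. Every record contributes a nonnegative amount to $D(e)$, so we keep only an informative one.

*Case 1: $\|\Delta\|_1\le4\zeta|\delta|$.* The time average of $|\langle\Delta,x\rangle|$ is at most $|\delta|/8$. Thus $|V_e|\ge|\delta|/2$ on at least three quarters of $[0,T]$. On at least one quarter we also have $|u_j|\le r$. By (7) and (8),

$$cg\min(\delta^2,|\delta|)\le7\zeta\lambda_T|\delta|.$$

Hence $|\delta|\wedge1\le C\lambda_T/g$. In this case $\|\Delta\|_2\le|\delta|$.

*Case 2: $\|\Delta\|_1>4\zeta|\delta|$.* Put $d=\|\Delta\|_2$. Then $\|\Delta\|_1\le8\sqrt s\,d$ and $\|e\|_1\le\Lambda_0d$. Apply Lemma 3 to $e/d$, and use

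$$\min(d^2v^2,d|v|)\ge\min(d^2,d)\,(v^2\wedge1).$$

With (7) and (8), this gives

$$cgs^{-1/2}\min(d^2,d)\le4\lambda_T\sqrt s\,d.$$

Hence $d\wedge1\le Cs\lambda_T/g$.

If $Cs\lambda_T/g<1$, the two cases show that the set of such $e$ is bounded. A minimizer then exists and satisfies the asserted bound, and projection does not increase its error. Otherwise the assertion follows from $\|\hat\beta_j-\beta_j\|_2\le2L$, after enlarging $C$. ∎

*Proof of Theorem 3.* Use Theorem 1 with $m=\lceil C\log^2T\rceil$ and $\pi=1/m$. As in Corollary 1, $\overline g(c_0\sqrt m)\le1/T$, so $\gamma=c_0$. Averaging over the prior and the readers gives

$$\mathcal R_n\ge(c_0/6)^2(2m)^{-n}/8\ge(c/\log T)^{2n}.$$

For a logistic-type link, Theorem 2 gives a constant $C_1$ such that, for all $r\ge1$,

$$
\mathcal R_n\le C\,\frac{n^2s^2\ell^3}{T}\,e^{C_1r}+\Big(\frac Cr\Big)^{2n}+\frac{C}{T^2}.
$$

The choice $r=\log T/(50C_1)$ proves the upper bound.

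For the last assertion, take $r=\log T/\log\log T$. The first term becomes $T^{-1+o(1)}$. The second term and the lower bound are both $T^{-\alpha+o(1)}$. ∎

### A.3 Proof of Lemma 1

Let $\Pi$ be a Poisson process on $\mathbb R\times[0,b]$ with intensity $m\,dt\,dy$. Let $\Pi^y$ consist of the times of its points with mark at most $y$, and put

$$X^y(t)=\frac1m\int_{[t-1,t)}\kappa(t-\sigma)\,d\Pi^y(\sigma).$$

The superposition $N$ of the assembly has intensity $mf(X(t))$. We construct it by accepting a point $(t,y)$ when $y\le f(X(t))$. Then $\Pi^a\subset N\subset\Pi^b$ and $X^a\le X\le X^b$.

Let $c_1$ be the constant of Lemma 4(2), and put $c_4=c_1(b-a)^2/16$. Choose $\epsilon\le(b-a)/16$ with $50\epsilon^2/a\le c_4/2$. Put $y_1=a+\epsilon/4$ and $y_2=(a+b)/2$. By Assumption 1, we can choose $J$, independently of $\theta$, so that

$$
f(v)\le y_1\ \text{ and }\ f'(v)\le\tfrac14\quad(v\le\theta-\epsilon),\qquad f(v)\ge y_2\quad(v\ge\theta+\epsilon). \tag{9}
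$$

Define $\varpi(\theta)=\mathbb P(X(0)>a+\epsilon)$.

*Step 1: $\varpi$ is continuous.* Almost surely, $\Pi^b$ has a gap longer than one before time zero. The value $X(0)$ is determined by the finitely many acceptance decisions after that gap. For fixed $\theta$, almost surely no mark equals its acceptance threshold. All these decisions are then unchanged for nearby values of $\theta$. Dominated convergence gives continuity.

*Step 2: the endpoint $\theta=b+2\epsilon$.* If $X^b\le b+\epsilon$ on $[-1,0]$, then (9) gives $X(0)\le X^{y_1}(0)$. By Lemma 4(2), $\varpi(\theta)\le Ce^{-cm}$.

*Step 3: the endpoint $\theta=a+3\epsilon$.* Let $U_t$ be the event that $X\ge a+4\epsilon$ throughout $[t-1,t]$. On $U_0$, every point of $\Pi^{y_2}$ in $[-1,0]$ is accepted.

Suppose also that $X^{y_2}\ge a+4\epsilon$ on $[0,2]$. Induction over the points shows that every point of $\Pi^{y_2}$ in $[0,2]$ is accepted. Thus $X\ge X^{y_2}$ on $[0,2]$, and $U_2$ occurs. Since $y_2-(a+4\epsilon)\ge(b-a)/4$,

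$$\mathbb P(U_0\setminus U_2)\le6e^{-c_4m}.$$

Now let $E=\{X^a\ge a+4\epsilon\text{ on }[1,2]\}$. This event implies $U_2$. It depends only on $\Pi^a$ in $[0,2)$, so it is independent of $U_0$.

Let $\mathbb Q$ be the law under which $\Pi^a$ has rate $m(a+5\epsilon)$ on $[0,2)$. Lemma 4(2) gives $\mathbb Q(E)\ge1/2$ for large $m$. The likelihood ratio $d\mathbb Q/d\mathbb P$ has second moment $\exp(50\epsilon^2m/a)$. By the Cauchy–Schwarz inequality,

$$\mathbb P(E)\ge\tfrac14e^{-c_4m/2}.$$

Stationarity balances entrances and exits:

$$\mathbb P(U_0^c)\,\mathbb P(E)\le\mathbb P(U_2\setminus U_0)=\mathbb P(U_0\setminus U_2).$$

Hence $\varpi(\theta)\ge\mathbb P(U_0)\ge1-24e^{-c_4m/2}$.

For small $c_2$ and large $m_0$, Steps 1–3 and the intermediate value theorem give $\theta\in[a+3\epsilon,b+2\epsilon]$ with $\varpi(\theta)=\pi$. Fix this $\theta$. By (9),

$$
\mathbb EX=\mathbb Ef(X)\le y_1+b\pi\le a+\epsilon/2. \tag{10}
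$$

*Step 4: persistence.* We show that the low phase is a trap. Stationarity then makes its complement persistent too. Let

$$G=\{X^a\ge a-\epsilon/4\ \text{ and }\ X^{y_1}\le a+\epsilon/2\ \text{ on }[-1,T+2]\}.$$

Suppose that $G$ occurs and that $X(t_0)\le a+\epsilon$ for some $t_0\in[-1,T]$. Let $t\in[t_0,T+2]$, and assume that all events of $N$ in $[t_0,t)$ belong to $\Pi^{y_1}$. Since $N-\Pi^a$ is a nonnegative measure and $\kappa$ is nonincreasing,

$$
\begin{aligned}
X(t)&\le X^{y_1}(t)+\frac1m\int_{\sigma<t_0}\kappa(t-\sigma)\,d(N-\Pi^a)(\sigma)\\
&\le X^{y_1}(t)+\big(X(t_0)-X^a(t_0)\big)\,\mathbb I(t\le t_0+1).
\end{aligned} \tag{11}
$$

The right side is below $a+2\epsilon\le\theta-\epsilon$. By (9), an event at time $t$ also belongs to $\Pi^{y_1}$. Induction over the events extends (11) to all $t\in[t_0,T+2]$. In particular, $X(T+2)\le a+\epsilon/2$.

Consequently, on $G\cap\{X(T+2)>a+\epsilon\}$ we have $X>a+\epsilon$ throughout $[-1,T]$. This event has probability at least $\pi-C(T+4)e^{-cm}$. That is at least $\pi/2$ for small $c_2$ and large $m_0$. Together with (10), this proves (4).

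*Step 5: fluctuations.* By (9) and (10),

$$|f(X)-f(\mathbb EX)|\le\tfrac14|X-\mathbb EX|+b\,\mathbb I(X>a+\epsilon).$$

Let $F$ be the left side of (5). Lemma 4(1) gives $\|X-\mathbb EX\|_{L^\nu}\le C\nu/\sqrt m+F$. Therefore

$$F\le2\|f(X)-f(\mathbb EX)\|_{L^\nu}\le\tfrac12\big(C\nu/\sqrt m+F\big)+2b\pi^{1/\nu}.$$

Rearranging proves (5). ∎

### A.4 Proof of Lemma 2

Shift time so that we condition on $\mathcal F_0$. All expectations below are conditional. Run two independent continuations $N,N'$ of the same past. For $0\le t\le\tau$, write

$$
x(t)-x'(t)=\xi(t)+R(t),\qquad R(t)=\int_0^t\kappa(t-\sigma)\big(\lambda(\sigma)-\lambda'(\sigma)\big)\,d\sigma.
$$

Here $\xi(t)$ is the integral of $\kappa(t-\cdot)$ against the difference of the two compensated processes.

Since $\kappa$ is nonincreasing with integral one, $t\le\int_0^t\kappa^2\le\kappa_0^2t$. Distinct components have no common jumps, so for every vector $v$,

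$$
2at\|v\|_2^2\le\mathbb E\langle v,\xi(t)\rangle^2\le C_2^2\,t\|v\|_2^2,\qquad C_2=\kappa_0\sqrt{2b}.
$$

Put $Y=\langle\Delta,\xi(\tau)\rangle$. The Burkholder–Rosenthal inequality gives $\mathbb EY^4\le C(\tau^2+\tau\sum_k\Delta_k^4)\le C\tau$. Thus, for a large constant $A_0\ge1$,

$$
\mathbb E(Y^2\wedge A_0^2)\ge\mathbb EY^2-\mathbb EY^4/A_0^2\ge a\tau. \tag{12}
$$

We next bound the feedback term $R$. Put $C_3=\kappa_0\sup h'$, and require $C_3\Lambda\tau\le1/2$. The quantities $Q$ below are finite by Poisson domination.

In case (i), let

$$Q=\max_k\sup_{t\le\tau}\|u_k(t)-u_k'(t)\|_{L^2}.$$

Then $\|R_k(t)\|_{L^2}\le C_3\tau Q$ for every $k$. It follows that

$$
Q\le C_2L_0\sqrt\tau+C_3\Lambda\tau Q,\qquad\text{so}\qquad Q\le2C_2L_0\sqrt\tau. \tag{13}
$$

Also $\|\langle\Delta,R(\tau)\rangle\|_{L^2}\le C_3\Lambda\tau Q$.

In case (ii), let

$$Q=\max_I\sup_{t\le\tau}\big(\mathbb E\|u_I(t)-u_I'(t)\|_2^2\big)^{1/2},$$

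where $I$ ranges over the blocks. Then $(\mathbb E\|R_I(t)\|_2^2)^{1/2}\le C_3\tau Q$, and the Frobenius bound gives (13) again. The variables $\langle\Delta_I,R_I(\tau)\rangle$ are independent, and they are centered by the symmetry between $N$ and $N'$. Hence $\|\langle\Delta,R(\tau)\rangle\|_{L^2}\le C_3\tau Q$.

In both cases (13) proves the variance bound. For small $c_3$ we also have

$$\|\langle\Delta,R(\tau)\rangle\|_{L^2}\le2C_2C_3L_0c_3\sqrt\tau\le\tfrac12\sqrt{a\tau}.$$

Let $V=\delta+\langle\Delta,x(\tau)\rangle$, and let $V'$ be its copy. By (12) and the triangle inequality,

$$
\tfrac12\sqrt{a\tau}\le\big\||V-V'|\wedge A_0\big\|_{L^2}\le2A_0\big\||V|\wedge1\big\|_{L^2}.\qquad∎
$$

### A.5 Proof of Lemma 3

First fix $e$ with $\|\Delta\|_2\ge1/2$ and $\|e\|_1\le\Lambda_0$. Put

$$Y_e(t)=\mathbb I(|u_j(t)|\le r+A)\,(V_e(t)^2\wedge1),\qquad \hat Y_e(t)=\mathbb E[Y_e(t)\mid\mathcal F_{t-\tau}].$$

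By (2), Lemma 2(i) applies to $e/\|\Delta\|_2$. On $\{|\hat u(t)|\le r\}$, that lemma and Chebyshev's inequality give

$$\hat Y_e(t)\ge c\tau/4-C\tau/A^2\ge c_5\tau,$$

for a large constant $A$ and some $c_5\in(0,1]$. An informative record therefore has $\int_0^T\hat Y_e\ge c_5\tau T/2$.

The variable $\tau^{-1}\int_0^T(\hat Y_e-Y_e)$ is the average, over $v\in[0,\tau)$, of

$$\sum_{i\ge0:\ v+i\tau\le T}(\hat Y_e-Y_e)(v+i\tau).$$

Each sum has at most $2T/\tau$ martingale differences, each with conditional range at most one. By Hoeffding's lemma and Jensen's inequality, the average has moment generating function at most $\exp(w^2T/(4\tau))$ at $w$. Hence

$$
\mathbb P\Big(\int_0^T(\hat Y_e-Y_e)\ge c_5\tau T/4\Big)\le\exp(-c_5^2\tau T/16). \tag{14}
$$

We obtain uniformity by Maurey's sampling argument. Let $\mathcal E$ be the set of averages of $k$ vectors, each equal to zero or to $\pm\Lambda_0$ times a coordinate vector of $\mathbb R^{1+p}$. Take $k=\lceil C\Lambda_0^3\ell^2\rceil$. Then

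$$\log|\mathcal E|\le k\log(2p+3)\le Cs^{3/2}\ell^3.$$

Since $\tau\asymp s^{-1/2}$, a union bound in (14) costs at most $(pT)^{-4}$ when $T\ge Cs^2\ell^3$. Outside this event, an informative record satisfies $T^{-1}\int_0^TY_{e'}\ge c_5\tau/4$ for all $e'\in\mathcal E$ with $\|\Delta'\|_2\ge1/2$.

Now fix the record and any $e$ as in the lemma. This $e$ is the mean of a random vector taking the $2p+3$ values above. The average $e'$ of $k$ independent copies satisfies

$$
\mathbb E_{e'}\Big[\|e-e'\|_2^2+\frac1T\int_0^T(V_e-V_{e'})^2\Big]\le\frac{C\Lambda_0^2\ell^2}{k}\le\frac{c_5\tau}{16}.
$$

Some $e'\in\mathcal E$ achieves this bound, and it has $\|\Delta'\|_2\ge1/2$. The triangle inequality in $L^2(dt/T)$ gives

$$\Big(\frac1T\int_0^TY_e\Big)^{1/2}\ge\tfrac12\sqrt{c_5\tau}-\tfrac14\sqrt{c_5\tau}.\qquad∎$$

### A.6 Ancillary Results

We use Bernstein's inequality for counting process martingales (Shorack and Wellner, 2009). If $M_0=0$, the jumps of $M$ are bounded by $\rho$, and its predictable variation is at most $v$, then

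$$
\mathbb P\big(\sup_t|M_t|\ge y\big)\le2\exp\Big(-\frac{y^2}{2v+2\rho y/3}\Big). \tag{15}
$$

**Lemma 4.**

1. *We have*
$$z(t)=M(t)+\int_{t-1}^t\kappa(t-\sigma)\big(\lambda(\sigma)-\mathbb E\lambda\big)\,d\sigma,$$
*where $\|\langle\Delta,M(t)\rangle\|_{L^\nu}\le C\nu\|\Delta\|_2$ for all $\Delta$ and $\nu\ge2$.*
2. *There is $c_1>0$ such that, for $y,\eta\in(0,b]$ and every interval $I$,*
$$\mathbb P\big(\sup_{t\in I}|X^y(t)-y|>\eta\big)\le2(|I|+1)e^{-c_1\eta^2m}.$$
3. *There is $C_*\ge1$ such that, if $\ell\le T$, the following hold with probability at least $1-(pT)^{-2}/2$. In every record and for every $k$,*
$$\sup_{[0,T]}x_k\le C_*\ell,\qquad \frac1T\int_0^Tx_k\le C_*.$$
*Moreover, every coordinate of $\nabla\mathcal L_j(\mu_j,\beta_j)$ is at most $C_*n\sqrt{\ell^3/T}$ in absolute value.*

*Proof.* (1) Let $M_k(t)=\int_{[t-1,t)}\kappa(t-\sigma)(dN_k(\sigma)-\lambda_k(\sigma)\,d\sigma)$. For fixed $t$, the variable $\langle\Delta,M(t)\rangle$ is the terminal value of a martingale. Its jumps are at most $\kappa_0\|\Delta\|_2$, and its predictable variation is at most $b\kappa_0\|\Delta\|_2^2$. Integrate (15).

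(2) The kernel is a mixture of indicators of intervals, with total weight $\kappa_0$. Therefore

$$
\sup_{t\in[0,1]}|X^y(t)-y|\le2\kappa_0\sup_{\sigma\in[-1,1]}\big|m^{-1}\Pi^y[-1,\sigma]-y(\sigma+1)\big|.
$$

Apply (15), and cover $I$ by unit intervals.

(3) Each $N_k$ is dominated by a Poisson process of rate $b$. Its count in a given unit interval exceeds $C\ell$ with probability at most $(pT)^{-10}$. The same bound holds for the event that its count in $[-1,T]$ exceeds $CT$. A union bound gives the claims about $x_k$.

On that event, the contribution of one record to a coordinate of the gradient is $T^{-1}$ times a martingale with integrand $1$ or $x_k\wedge C\ell$. By (15), this martingale exceeds $C(\sqrt{T\ell^3}+\ell^2)$ in absolute value with probability at most $(pT)^{-10}$. Since $\ell\le T$, a union bound and summation over the records finish the proof. ∎
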